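# PARALLEL BLOCK GAUSS-SEIDEL FOR TRAFFIC ASSIGNMENT WITH POLYNOMIAL DELAYS: A NETWORK-INDEPENDENT RATE AND THE LIMIT OF BLACK-BOX SPEEDUP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chen and Meyer showed that the accumulation points of their parallel block Gauss-Seidel method for convex multicommodity problems are optimal. We study a variant with randomly chosen groups, exactly solved subproblems, and tolls in place of trust regions. On compact convex blocks it retains their conclusion with probability one. When the arc delays are polynomials of degree at most $\beta$ with nonnegative coefficients, its expected relative error after $N$ sweeps is at most $C_\beta/N$, regardless of the network, the demands, the number $k$ of commodities, and the number $M$ of processors. Relative error $\varepsilon$ is therefore reached in $O_\beta((k/M+k^{\beta/(\beta+1)})/\varepsilon)$ parallel steps. For fixed $\beta$ and $\varepsilon$ this is optimal among all randomized methods that access general convex blocks only through separable convex subproblems. In that model the attainable speedup is of order $\min\{M,k^{1/(\beta+1)}\}$.

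## 1. INTRODUCTION

The commodities of a traffic assignment problem interact only through the congestion they cause. A decomposition method can therefore reroute several of them at once, but those rerouted together cannot see each other's decisions and may all move onto the same arcs. The parallel block Gauss-Seidel method (PBGS) of [Chen and Meyer 87] limits this effect by treating $M$ of the $k$ commodities at each minor iteration, while a master processor checks the preceding group. Their Theorem 4.2 states that every accumulation point is optimal. The speed of convergence and its dependence on $M$ were examined only by experiment.

Many rates for block methods have since been proved. They include linear convergence under a curvature assumption [Luo and Tseng 92] and $O(1/N)$ bounds for cyclic, parallel and asynchronous schemes [Hong et al. 17], [Cheung and Cole 16], [Wang et al. 16], [Braun et al. 24]. These bounds involve Lipschitz, curvature or error-bound constants of the instance. The speedup guarantee of [Richtárik and Takáč 16] requires each cost term to involve few blocks, and it disappears when an arc can carry all commodities.

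Accelerated methods [Fercoq and Richtárik 15], [Allen-Zhu 18] have a better dependence on the accuracy, and the latter gives linear speedup up to $\sqrt k$ processors for smooth finite sums. They are well suited to affine delays. For the quartic delays used in practice, their constants again depend on the data.

Results on relative error are closer to ours. [Fischer et al. 10] obtain single-commodity bounds governed by the elasticity of the delays. [Chen, Graur and Sidford 25] solve mixed-norm multicommodity problems with nearly linearly many single-commodity subproblems, counting total calls rather than parallel steps. [Grigoriadis and Khachiyan 96] determine, up to logarithmic factors, the number of parallel coordination steps that price-directive methods need for min-max congestion. That objective is formally the case $\beta=\infty$.

For polynomial delays of degree $\beta\ge1$, we show that a modified PBGS has expected relative error $C_\beta/N$ after $N$ sweeps, and that a sweep takes $O(k/M+k^{\beta/(\beta+1)})$ minor iterations on average (Theorem 4.4). No other feature of the instance enters, even logarithmically. We then show that both terms are necessary for any decomposition method, already for approximation within a factor of two (Theorem 4.6). The lower bound uses general polytopes as blocks, so it does not cover methods that exploit network structure. We do not claim that the dependence on $\varepsilon$ is optimal.

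Several ideas in the proofs come from elsewhere. Charging a commodity for the load left by its predecessors is the greedy rule of [Awerbuch et al. 95]. The alternative between making progress and raising prices on overloaded arcs follows the width reduction of [Christiano et al. 11]. Lemma 4.2 uses the counting argument of [Gärtner and Welzl 01], and the lower bound reveals one random layer per step, as in [Nemirovski 94].

Section 2 states the problem. Section 3 introduces the tolls in a sequential method, and section 4 treats the parallel method and its speedup. Section 5 lists open questions.

## 2. TRAFFIC ASSIGNMENT PROBLEMS

### 2.1. FORMULATION

With $n$ arcs and $k$ commodities, the problem is

$$\min\ f(x):=F(t):=\sum_{j=1}^n f_j(t_j)\quad\text{s.t.}\quad t=\sum_{q=1}^k x_q,\quad x_q\in\Omega_q. \tag{MCP}$$

Each $\Omega_q\subset R^n_+$ is nonempty, compact and convex. Each $f_j$ is convex and continuously differentiable on $[0,\infty)$, and $c_j:=f_j'$ is the delay on arc $j$. In traffic assignment, $\Omega_q$ consists of the nonnegative solutions of $Ax_q=b_q$ with no arc flow above the total demand of commodity $q$. This bound leaves the optimal value unchanged when delays are nonnegative. We write $x^*$, $t^*$, $f^*$ for an optimal solution, its load and its value.

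We call the delays *polynomial* if $f_j(0)=0$ and each $c_j(\tau)$ is a finite sum of terms $a\tau^b$ with $a\ge0$ and $b\in\{0\}\cup[1,\beta]$. The exponents need not be integers. The Bureau of Public Roads function has $\beta=4$.

### 2.2. NOTATION

Put $p:=\beta+1$. The letter $C$ denotes positive constants that depend only on $\beta$. Absolute values, inequalities and the functions $c,\varphi$ act on vectors componentwise.

A *sweep* updates every commodity once. For a sweep that starts at $x$, with load $t$, define for $\tau\ge0$

$\varphi_j(\tau):=c_j(t_j+\tau)-c_j(t_j)$ (polynomial delays);

$\varphi_j(\tau):=c_j(t_j+\tau)-c_j(\max\{t_j-\tau,0\})$ (all other cases);

$\Phi_j(\tau):=\int_0^\tau\varphi_j$, and $\Phi(u):=\sum_j\Phi_j(u_j)$.

A *state* is a pair $(t',u)$ of nonnegative vectors with $|t'-t|\le u$. In the algorithms, $t'$ is the current load and $u$ is the sum of the absolute flow changes made during the sweep.

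The state $(t'',u+b)$ *follows* $(t',u)$ if $|t''-t'|\le b$. In that case

$$|c(t'')-c(t')|\le\varphi(u+b). \tag{2.1}$$

Polynomial delays are convex, so for them we have the stronger bound

$$|c(t'')-c(t')|\le\varphi(u+b)-\varphi(u). \tag{2.2}$$

For polynomial delays, $\varphi_j$ is convex and vanishes at zero. Also $\tau\varphi_j'(\tau)\le\beta\varphi_j(\tau)$, because $\tau(t_j+\tau)^{b-1}\le(t_j+\tau)^b-t_j^b$ for $b\ge1$. Hence, for $\sigma\ge1$,

$$\sigma\varphi_j(\tau)\le\varphi_j(\sigma\tau)\le\sigma^\beta\varphi_j(\tau),\qquad 2\Phi_j(\tau)\le\tau\varphi_j(\tau)\le p\,\Phi_j(\tau). \tag{2.3}$$

## 3. A SEQUENTIAL METHOD

The subproblem of commodity $q$ at the state $(t',u)$ is

$$\min_{d\in\Omega_q-x_q}\ J(d):=\langle c(t'),d\rangle+\langle2\varphi(3u),|d|\rangle+\Phi(|d|), \tag{3.1}$$

where $x_q$ is the flow at the start of the sweep. The middle term is a toll on changes to arcs that earlier commodities have disturbed. In traffic assignment, (3.1) is a single-commodity flow problem with separable convex costs.

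Let $d_q$ be a minimizer, selected by a fixed rule. Put $a_q:=|d_q|$, and call $v_q:=-J(d_q)$ the *gain*. If $x_q\in\Omega_q$, then $v_q\ge0$.

**Tolled BGS sweep**

*step 1: (initialize)* Given a feasible $x$, set $t'=t$ and $u=0$.

*step 2: (solve subproblems)* For each $q$, in any order, solve (3.1), add $d_q/4$ to $x_q$ and to $t'$, and add $a_q/4$ to $u$.

For the rest of this section the delays are polynomial. The first lemma shows that raising the tolls on the arcs a commodity wants to change lowers its gain.

**Lemma 3.1** *Let $d_q,a_q,v_q$ be computed at $(t',u)$.*

*(i) If $x_q\in\Omega_q$, then $v_q+\Phi(a_q)\ge\langle a_q,\varphi(a_q)\rangle$. In particular $v_q\ge\Phi(a_q)$.*

*(ii) Whether or not $x_q\in\Omega_q$, the gain $v_q''$ at a following state $(t'',u+b)$ satisfies*
$$v_q-v_q''\ge\frac14\sum_j\min\{a_{qj}\varphi_j(3b_j),\ \Phi_j(a_{qj})\}.$$

Proof: (i) The point $\tau d_q$ is feasible for $0\le\tau\le1$, so the derivative of $J(\tau d_q)$ at $\tau=1$ is nonpositive. This is the first inequality, and (2.3) gives the second.

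(ii) By convexity of $\varphi_j$,
$$2[\varphi(3u+3b)-\varphi(3u)]-[\varphi(u+b)-\varphi(u)]\ge\varphi(3b).$$
By (2.2), the new objective is therefore at least $J(d)+\langle\varphi(3b),|d|\rangle$.

Optimality of $d_q$ gives $J(d)\ge J(d_q)+\sum_jD_j$ for feasible $d$. Here $D_j\ge0$ is the excess of $\Phi_j(|\cdot|)$ at $d_j$ over its tangent at $d_{qj}$. If $|d_j|\ge a_{qj}/2$, the extra toll on arc $j$ is at least $a_{qj}\varphi_j(3b_j)/2$. Otherwise, with $a=a_{qj}$,
$$D_j\ge\int_{a/2}^a(\varphi_j(a)-\varphi_j(\tau))\,d\tau\ge\frac{a\varphi_j(a)}8\ge\frac{\Phi_j(a)}4 .\qquad\square$$

For a feasible, nonoptimal $x$, put $r:=f(x)-f^*$ and $g_q:=\max\{0,\langle c(t),x_q-x_q^*\rangle\}$. By convexity, $\sum_qg_q\ge r$.

**Lemma 3.2** *There is $C_1\ge1$, depending only on $\beta$, with the following property. Suppose $\sum_{q\in S}g_q\ge r/2$, and each $v_q$, $q\in S$, is computed at some state with $u\le\bar u$. Then*
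$$\sum_{q\in S}v_q\ge2\Delta-C_1\Phi(\bar u),\qquad\text{where}\quad\Delta:=\frac{r^2}{32C_1f(x)}.$$

Proof: Let $0\le\gamma\le1$. In (3.1) try $d=\gamma(x_q^*-x_q)$ if $g_q>0$, and $d=0$ otherwise. We have $|c(t')-c(t)|\le\varphi(\bar u)$ and $\sum_q|x_q^*-x_q|\le a:=t+t^*$. Since $\Phi$ is superadditive,
$$\sum_{q\in S}v_q\ge\gamma r/2-3\langle\varphi(3\bar u),\gamma a\rangle-\Phi(\gamma a).$$
Comparing $\bar u_j$ with $\gamma a_j$ on each arc and using (2.3) bounds the inner product by $C\Phi(\bar u)+C\Phi(\gamma a)$. Moreover,
$$\Phi(\gamma a)\le\gamma^2\Phi(a)\le\gamma^2F(2t+t^*)\le2\cdot3^p\gamma^2f(x).$$
The sum is thus at least $\gamma r/2-C_1\gamma^2f(x)-C_1\Phi(\bar u)$. Take $\gamma=r/(4C_1f(x))\le1$. $\square$

**Proposition 3.3** *A tolled BGS sweep decreases $f$ by at least $r^2/(Cf(x))$.*

Proof: Consider one update. Put $z=a_q/4$ and $\ell=v_q+\Phi(a_q)$. By convexity and (2.1), the quantity $f+\Phi(u)$ changes by at most
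$$\tfrac14\langle c(t'),d_q\rangle+2\langle z,\varphi(u+z)\rangle.$$
Since $u+z\le\max\{3u,3z/2\}$, this is at most $-\ell/4+\frac3{16}\langle a_q,\varphi(a_q)\rangle$. By Lemma 3.1(i) it is at most $-v_q/16$.

The decrease $\delta$ over the sweep therefore satisfies $\delta\ge\Phi(\bar u)+\sum_qv_q/16$, where $\bar u$ is the final value of $u$. Lemma 3.2 gives $16\delta\ge2\Delta-C_1\delta$. $\square$

## 4. PARALLEL METHODS

A group of $M$ simultaneous updates can always be made safe by shortening the steps by a factor of order $M$, but this forfeits the speedup. The method below shortens a step only when a ratio check requires it. Because the groups are random, an overloaded group is representative of the commodities still waiting, and the tolls it leaves behind lower their gains. The gains cannot fall below zero, which limits how often this can happen.

### 4.1. A TOLLED PARALLEL BLOCK GAUSS-SEIDEL ALGORITHM

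**Notation**

$Q_i$: commodities waiting before minor iteration $i$, and $\nu_i:=|Q_i|$;

$m(\nu):=\min\{M,\lfloor\nu^{1/p}\rfloor\}$, and $m_i:=m(\nu_i)$ (largest group size);

$w(S):=\sum_{q\in S}a_q$ and $V(S):=\sum_{q\in S}v_q$ (total change and gain of a group $S$);

$\lambda(S)$: the largest $\lambda\in[0,1]$ that passes the *ratio check*
$$\langle w(S),\varphi(3\lambda w(S))\rangle\le V(S)/8. \tag{4.1}$$

**Replacement process with index $i$**

Set $\lambda_i=\lambda(G_i)$, $V_i=V(G_i)$ and $z^i=\lambda_iw(G_i)$;

add $\lambda_id_q$ to $x_q$ for each $q\in G_i$;

set $t^i=t^{i-1}+\lambda_i\sum_{q\in G_i}d_q$ and $u^i=u^{i-1}+z^i$.

**Tolled PBGS sweep**

*step 1: (initialize)* Set $Q_1=\{1,\dots,k\}$, $t^{-1}=t^0=t$, $u^{-1}=u^0=0$, $i=1$.

*step 2: (draw a group)* Draw a size uniformly from $\{0,\dots,m_i\}$, and a uniform subset $G_i\subset Q_i$ of that size. Set $Q_{i+1}=Q_i\setminus G_i$.

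*step 3: (solve and check in parallel)* The slaves solve (3.1) for $q\in G_i$ at the state $(t^{i-2},u^{i-2})$. Meanwhile, if $i>1$, the master does the replacement process with index $i-1$.

*step 4: (continue)* If $Q_{i+1}\ne\emptyset$, increase $i$ and go to step 2. Otherwise do the replacement process with index $i$ and stop.

The algorithm begins with a *loading sweep*. This is the same procedure started at $x=0$, with $\lambda(S):=1$ and no ratio check. It produces a feasible point $x^0$. *Regular sweeps* then produce feasible points $x^1,x^2,\dots$.

**Remarks**

As in the method of Chen and Meyer, the slaves work with loads that are one group out of date. No global linearized problem is solved. The degree $\beta$ is used only to choose group sizes, and for delays that are not polynomial any $\beta\ge1$ may be used.

### 4.2. CONVERGENCE OF TOLLED PBGS

We extend each sweep by empty groups, and write $x^+$ and $\bar u$ for its final flow and final $u$. For every $q$ and $i$, let $v_q^i$ be the gain in (3.1) at $(t^{i-2},u^{i-2})$, whether or not that subproblem is solved.

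**Lemma 4.1** *For arbitrary delays, every sweep satisfies*
$$f(x^+)-f(x)+\Phi(\bar u)\le-\sum_i\lambda_iV_i+4\sum_iP_i,\qquad P_i:=\langle z^i,\varphi(3z^i)\rangle. \tag{4.2}$$
*In a regular sweep, the decrease $\delta:=f(x)-f(x^+)$ satisfies*
$$\delta\ge\Phi(\bar u)+\frac12\sum_i\lambda_iV_i. \tag{4.3}$$

Proof: By convexity and (2.1), replacement $i$ changes $f+\Phi(u)$ by at most
$$\langle c(t^{i-2}),t^i-t^{i-1}\rangle+2\langle z^i,\varphi(u^i)\rangle.$$
On each arc $u^i\le3\max\{u^{i-2},z^{i-1},z^i\}$. Considering which of the three is largest gives
$$\langle z^i,\varphi(u^i)\rangle\le\langle z^i,\varphi(3u^{i-2})\rangle+P_{i-1}+P_i,$$
with $z^0=0$ and $P_0=0$. The change is thus at most $-\lambda_iV_i+2P_{i-1}+2P_i$, and summing gives (4.2). The ratio check gives $P_i\le\lambda_iV_i/8$, which yields (4.3). $\square$

In the next two lemmas the delays are polynomial, and the sweep may be of either kind. Fix $i$ with $Q_i\neq\emptyset$, and let $E_i$ denote expectation given all earlier groups. The vectors $a_q$, $q\in Q_i$, are then determined. For $S\subset Q_i$ define
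$$\chi(q,S):=\sum_j\min\{a_{qj}\varphi_j(3\lambda(S)w_j(S)),\ \Phi_j(a_{qj})\},\qquad X(S):=\sum_{q\in S}\chi(q,S\setminus\{q\}).$$
Thus $X(S)$ measures how much the members of $S$ would deter one another.

**Lemma 4.2**
$$m_i^\beta\,E_iX(G_i)\le8\,E_i\sum_{q\in Q_{i+1}}(v_q^i-v_q^{i+2}).$$

Proof: For $|S|<m_i$ and $q\in Q_i\setminus S$, the conditional probabilities satisfy
$$\frac{\Pr(G_i=S\cup\{q\})}{\Pr(G_i=S)}=\frac{|S|+1}{\nu_i-|S|}\le\frac{2m_i}{\nu_i},$$
because $m_i\le\sqrt{\nu_i}$. Summing over the pairs $(q,S)$ gives
$$E_iX(G_i)\le\frac{2m_i}{\nu_i}\,E_i\sum_{q\in Q_{i+1}}\chi(q,G_i).$$
Lemma 3.1(ii), with $b=z^{i-1}+z^i$, gives $\chi(q,G_i)\le4(v_q^i-v_q^{i+2})$. Finally, $m_i^{\beta+1}\le\nu_i$. $\square$

**Lemma 4.3** *Let $|S|\le m:=m_i$, $w=w(S)$ and $\lambda=\lambda(S)$. Then*
$$\langle w,\varphi(3\lambda w)\rangle\le C\lambda\sum_{q\in S}\Phi(a_q)+C\max\{1,\lambda m\}^\beta X(S).$$

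Proof: Assume $S\ne\emptyset$, and let $h$ have the largest gain in $S$. We claim that $\lambda(S\setminus\{q\})\ge\lambda/2$ for $q\ne h$. This is trivial in the loading sweep. In a regular sweep, removing $q$ leaves at least half of $V(S)$. By (2.3), removing $q$ and halving $\lambda$ at least halves the left side of (4.1). The claim follows.

Now fix an arc with $w_j>0$ and omit its index.

Case 1: (some $a_q\ge w/4$.) By (2.3), $w\varphi(3\lambda w)\le C\lambda\Phi(a_q)$.

Case 2: (all $a_q<w/4$.) The commodities $q\ne h$ with $a_q\ge w/(2m)$ contribute at least $w/4$ to $w$. For each of them, the claim and (2.3) give
$$\varphi\big(3\lambda(S\setminus\{q\})(w-a_q)\big)\ge\varphi(\lambda w),\qquad\Phi(a_q)\ge\frac{a_q}p\,\varphi\Big(\frac w{2m}\Big).$$
Its term in $X(S)$ is therefore at least $a_q\varphi(3\lambda w)/(C\max\{1,\lambda m\}^\beta)$. Sum over these commodities.

Adding the bounds over all arcs proves the lemma. $\square$

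We can now prove the main theorem.

**Theorem 4.4** *Apply tolled PBGS to (MCP) with any number $M\ge1$ of slaves.*

*(a) The expected number of minor iterations in a sweep, counting the last replacement, is at most $2k/M+8k^{\beta/(\beta+1)}+1$.*

*(b) The values $f(x^N)$ are nonincreasing, and with probability one every accumulation point of $\{x^N\}$ is optimal.*

*(c) If the delays are polynomial, then for a constant $C_\beta$ depending only on $\beta$,*
$$Ef(x^N)\le\Big(1+\frac{C_\beta}{N+1}\Big)f^*\qquad(N\ge0).$$

Proof: (a) Minor iteration $i$ lowers $\sum_{\nu\le\nu_i}1/m(\nu)$ by at least $|G_i|/m_i$, which has conditional mean $1/2$. The initial value of this sum is at most
$$k/M+2\sum_{\nu\le k}\nu^{-1/p}\le k/M+4k^{\beta/p}.$$

(b) Monotonicity follows from (4.3). At a nonoptimal $x$, some commodity has a feasible descent direction $d$. Since $\Phi(\gamma|d|)=o(\gamma)$, its gain $v_q^1$ is positive. The gains are continuous in $x$, so for $\varepsilon>0$ the largest gain is bounded away from zero on the compact set of feasible points with $f\ge f^*+\varepsilon$.

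By uniform continuity of $c$ on bounded sets, the corresponding $\lambda(\{q\})$ is also bounded away from zero there. The event $G_1=\{q\}$ has probability $1/(k(m_1+1))$. By (4.3), a sweep from this set therefore has expected decrease bounded away from zero. Thus $\Pr(f(x^N)\ge f^*+\varepsilon)\to0$, and monotonicity gives $f(x^N)\to f^*$ almost surely.

(c) We treat the two kinds of sweep in turn.

*The loading sweep.* Here $t=0$, $t^i=u^i$ and $f(x^0)=F(\bar u)$. The optimal values $-v_q^i$ are nonnegative, and they are nondecreasing in $i$ by Lemma 3.1(ii). Let $U$ be their sum over all $q$ at the final state. Trying $d=x_q^*$ in (3.1) gives
$$U\le C\langle c(\bar u),t^*\rangle+f^*.$$
Also $\sum_i\sum_{q\in G_i}\Phi(a_q)\le-\sum_iV_i\le U$. Lemmas 4.3 and 4.2 give
$$E\sum_iP_i\le C\,EU+C\,E\sum_i\sum_q(v_q^i-v_q^{i+2})\le C\,EU,$$
since the double sum telescopes to at most $2U$. By (4.2), $EF(\bar u)\le C\,EU$.

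For $0<\eta<1$, separating the arcs with $t_j^*\le\eta\bar u_j$ from the others gives
$$\langle c(\bar u),t^*\rangle\le p\eta F(\bar u)+p\eta^{-\beta}f^*.$$
The variable $F(\bar u)$ is bounded. Choosing $\eta$ small in terms of $\beta$, we obtain
$$Ef(x^0)\le Cf^*. \tag{4.4}$$

*A regular sweep.* Condition on its starting point $x$, assumed nonoptimal, and take $\Delta$ from Lemma 3.2. We show that $E\delta\ge\Delta/C$. Put
$$\Lambda_i:=\sum_{q\in Q_i}v_q^i,\qquad H_i:=\frac{\Delta}{\Delta+\Lambda_i},\qquad\pi_i:=\frac{m_i}{2\nu_i},$$
with $\pi_i=0$ once $Q_i$ is empty. The $\Lambda_i$ are nonnegative and nonincreasing, so the $H_i$ are nondecreasing and lie in $(0,1]$. Moreover $E_iV_i=\pi_i\Lambda_i$.

Let $\kappa\in(0,1)$ be a small constant, to be fixed in terms of $\beta$. Suppose $\Lambda_i\ge\Delta$, and set $\bar\lambda:=\kappa\Delta/\Lambda_i\le\kappa$. We claim that
$$V_i\le\lambda_iV_i/\bar\lambda+C\bar\lambda\,m_i^\beta X(G_i), \tag{4.5}$$
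with $C$ independent of $\kappa$.

This is clear if $\lambda_i\ge\bar\lambda$ or $V_i=0$. Otherwise (4.1) holds with equality. Write $w=w(G_i)$. If $3\lambda_im_i\le1$, then (2.3), Jensen's inequality for $\tau\varphi_j(\tau)$, and Lemma 3.1(i) give
$$V_i/8\le3\lambda_im_i\langle w,\varphi(w/m_i)\rangle\le3\lambda_im_i\sum_{q\in G_i}\langle a_q,\varphi(a_q)\rangle\le3p\lambda_im_iV_i.$$
So in any case $\lambda_im_i\ge1/(24p)$, and hence $\max\{1,\lambda_im_i\}^\beta\le C\bar\lambda m_i^\beta$. Lemmas 4.3 and 3.1(i) now give
$$V_i/8\le C\kappa V_i+C\bar\lambda m_i^\beta X(G_i).$$
For small $\kappa$ this proves (4.5).

The sum on the right of Lemma 4.2 is at most $\Lambda_i-\Lambda_{i+2}$, because gains are nonnegative. When $\Lambda_i\ge\Delta$ we also have
$$\frac{\Delta(\Lambda_i-\Lambda_{i+2})}{\Lambda_i^2}\le4(H_{i+2}-H_i).$$
Take expectations in (4.5) and divide by $\Lambda_i$. On the event $\Lambda_i\ge\Delta$ this gives
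$$\pi_i\le\frac{E_i(\lambda_iV_i)}{\kappa\Delta}+C\kappa\,E_i(H_{i+2}-H_i).$$
Both terms on the right are always nonnegative. Summing over $i$ and using (4.3),
$$E\sum_{i:\,\Lambda_i\ge\Delta}\pi_i\le\frac{2E\delta}{\kappa\Delta}+C\kappa. \tag{4.6}$$

It remains to bound the left side from below. The groups can be generated by cutting a uniform random permutation into consecutive pieces whose sizes are drawn independently of it. By reversal symmetry, with probability at least $1/2$ the last $\lceil k/2\rceil$ commodities carry at least half of $\sum_qg_q$.

If $\Pr(\delta>\Delta/C_1)\ge1/4$, then $E\delta\ge\Delta/(4C_1)$ and we are done. Otherwise, with probability at least $1/4$, the permutation has the property above and $\Phi(\bar u)\le\delta\le\Delta/C_1$. On this event, Lemma 3.2 gives $\Lambda_i\ge\Delta$ whenever $\nu_i\ge k/2$.

These minor iterations remove more than $k/2$ commodities, and $\pi_i\ge|G_i|/(2k)$. Their $\pi_i$ therefore sum to at least $1/4$, so the left side of (4.6) is at least $1/16$. Fixing $\kappa$ so that also $C\kappa\le1/32$ yields $E\delta\ge\kappa\Delta/64$.

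*The rate.* If $f^*=0$, then (4.4) suffices. Otherwise let $e_N:=Ef(x^N)/f^*-1$. The function $e^2/(1+e)$ is convex, so the bound on $E\delta$ and Jensen's inequality give
$$e_{N+1}\le e_N-\frac{e_N^2}{C(1+e_N)}.$$
By (4.4), $e_N\le e_0\le C$. Hence $1/e_{N+1}\ge1/e_N+1/C$ as long as $e_{N+1}>0$, and (c) follows. $\square$

### 4.3. SPEEDUP FOR DECOMPOSITION METHODS

A *decomposition method* with $M$ slaves knows $k$, $n$ and the $f_j$, but learns about the $\Omega_q$ only through subproblems. At each minor iteration it submits at most $M$ queries $(q,\psi)$, where $\psi(\xi)=\sum_j\psi_j(\xi_j)$ and each $\psi_j:R\to R$ is convex. For each query it receives some minimizer of $\psi$ over $\Omega_q$, with no control over ties. It may use randomness and unlimited computation between iterations.

Tolled PBGS is such a method. The model includes linear prices and separable proximal terms. Box trust regions can be imposed by exact penalties, since the instances below involve only finitely many polytopes.

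**Test problems**

Let $R$ and $L$ be positive integers, and put $n=(k+1)RL$, $f_j(\tau)=\tau^p$ and $\theta=1/32$. Partition the arcs uniformly at random into sets $A_{qi}$ and $B_i$ of size $L$, for $q\le k$ and $i\le R$. The sets with index $i$ form *level* $i$.

Let $\Omega_q$ be the polytope of all $\xi\in[0,1]^n$ for which there are $1=s_1\ge\dots\ge s_{R+1}\ge0$ with
$$\xi_j\ge\frac{s_i+s_{i+1}}2\quad(j\in A_{qi}),\qquad\sum_{j\in B_i}\xi_j\ge\theta L(s_i-s_{i+1})\qquad(i=1,\dots,R).$$
One may think of each commodity as travelling along private arcs $A_{qi}$, with a shared exit $B_i$ at every level. Let $\Omega_q^i\subset\Omega_q$ be obtained by requiring $s_{i+1}=0$. It depends only on levels $1,\dots,i$.

**Lemma 4.5** *Fix levels $1,\dots,i-1$ and a query $(q,\psi)$. With probability at least $1-2e^{-L/32}$ over level $i$, the minima of $\psi$ over $\Omega_q^i$ and $\Omega_q$ agree, whatever the later levels are.*

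Proof: Both sets are closed under increasing a coordinate within $[0,1]$. We may therefore replace $\psi_j(\tau)$ by $\min_{[\tau,1]}\psi_j$ and subtract a constant. So assume that $\psi_j$ is convex and nondecreasing on $[0,1]$ with $\psi_j(0)=0$. Let $\psi_j'$ be its right derivative.

Define three convex functions:

$K(s)$: the least cost on the earlier levels when $s_i=s$, or $+\infty$ if this is infeasible;

$\alpha(\tau):=\sum_{j\in A_{qi}}\psi_j(\tau)$;

$W(s)$: the least cost of placing total flow $\theta Ls$ on $B_i$, for $0\le s\le1/\theta$.

Later levels have nonnegative cost. The minimum over $\Omega_q$ is thus at least the minimum of
$$Z(s,\sigma):=K(s)+\alpha\Big(\frac{s+\sigma}2\Big)+W(s-\sigma),\qquad0\le\sigma\le s\le1,$$
while the minimum over $\Omega_q^i$ equals $\min_sZ(s,0)$. Let $s^*$ attain the latter.

There are nonnegative subgradients $a\in\partial\alpha(s^*/2)$ and $\omega\in\partial W(s^*)$ such that $\mu^*:=a/2+\omega$ satisfies $-\mu^*\in\partial K(s^*)$. For $s^*>0$ this is the subdifferential sum rule, and for $s^*=0$ we take the right derivatives. Then
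$$Z(s,\sigma)\ge Z(s^*,0)+\sigma(a/2-\omega).$$
It suffices to show that $a/2\ge\omega$.

For each pair $(s,\mu)$ with $-\mu\in\partial K(s)$, let $Y(s,\mu)$ consist of the arcs outside the earlier levels for which $\psi_j'(s/4)\ge\mu/(2\theta L)$. Since $\partial K$ is monotone, these sets form a chain under inclusion. The chain is determined before level $i$ is drawn.

We use the following inequality of [Hoeffding 63]. The fraction of a uniform random $L$-subset lying in a fixed set deviates from that set's density by $\eta$ or more, in a given direction, with probability at most $e^{-2\eta^2L}$. Measure densities among the arcs outside the earlier levels. Apply the inequality to $B_i$ and the largest member of the chain with density below $1/4$. Apply it also to $A_{qi}$ and the smallest member with density at least $1/4$. (Either member may be absent.) With probability at least $1-2e^{-L/32}$, every member $Y$ then satisfies
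$$|Y\cap B_i|\ge L/2\ \Longrightarrow\ |Y\cap A_{qi}|\ge L/8. \tag{4.7}$$

Assume (4.7), and suppose $a/2<\omega$, so that $\mu^*<2\omega$. In an allocation attaining $W(s^*)$, at least $L/2$ arcs carry at most $s^*/4$. Further flow can be put on any such arc $j$, so $\omega\le\theta L\psi_j'(s^*/4)$. These arcs therefore lie in $Y(s^*,\mu^*)$. By (4.7),
$$a\ge\sum_{j\in A_{qi}}\psi_j'(s^*/4)\ge\frac L8\cdot\frac{\mu^*}{2\theta L}=2\mu^*\ge2\omega,$$
a contradiction. $\square$

**Theorem 4.6** *Fix $k$, $M$ and $\beta\ge1$. Suppose that on every instance with $f_j(\tau)=\tau^{\beta+1}$ and polytopes $\Omega_q$, a decomposition method uses at most $T$ minor iterations and, with probability at least $2/3$, outputs a feasible $x$ with $f(x)\le2f^*$. Then*
$$T\ge\max\Big\{\frac kM,\ \frac{k^{\beta/(\beta+1)}}{64}-1\Big\}.$$

Proof: For the first bound, let each $\Omega_q$ be a single point, chosen independently and uniformly from the two unit vectors of $R^2$. If $TM<k$, some commodity is never queried, and the output is feasible with probability at most $1/2$.

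For the second bound, use the test problem with $R=T+1$. At minor iteration $i$, answer each query by a minimizer over $\Omega_q^i$, selected using only levels $1,\dots,i$. The queries of iteration $i$ then depend only on the earlier levels and on the method's own randomness. Regard the output $x$ as $k$ further queries at iteration $R$, with $\psi_j(\tau)=|\tau-x_{qj}|$.

Choose $L$ so that $2(MT+k)e^{-L/32}\le1/2$. With probability at least $1/2$, the conclusion of Lemma 4.5 holds for all queries. On this event the run coincides with a run against a correct solver, namely one that gives the answers above whenever they are true minimizers. With positive probability, therefore, this event occurs and the method also succeeds.

In that case the final queries have minimum zero over $\Omega_q$, and hence over $\Omega_q^R$. Thus $x_q\in\Omega_q^R$ for every $q$, and the $RL$ shared arcs carry total flow at least $k\theta L$. By Jensen's inequality,
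$$f(x)\ge RL\,(k\theta/R)^p.$$
Taking all $s_i=1$ uses only private arcs, so $f^*\le kRL$. It follows that $(k\theta/R)^p\le2k$, and so $R\ge k^{\beta/p}/64$. $\square$

**Corollary 4.7** *Fix $\beta\ge1$ and $\varepsilon\in(0,1]$. For polynomial delays and compact convex blocks, the least worst-case number of minor iterations in which a decomposition method attains $f(x)\le(1+\varepsilon)f^*$ with probability $2/3$ is*
$$\Theta\big(k/M+k^{\beta/(\beta+1)}\big).$$

Proof: The lower bound is Theorem 4.6. For the upper bound, run tolled PBGS for $\lceil6C_\beta/\varepsilon\rceil$ regular sweeps. Abort if the number of minor iterations exceeds six times the total bound given by Theorem 4.4(a). By Markov's inequality, aborting and missing the accuracy each have probability at most $1/6$. $\square$

In this model, linear speedup is possible up to order $k^{1/(\beta+1)}$ slaves and no further. The results also separate the two schedules that Chen and Meyer compared. Any block Jacobi method, which treats all commodities in one minor iteration, needs $\Omega(k^{\beta/(\beta+1)})$ sweeps on some polytope instance to come within a factor of two. Tolled PBGS needs a number of sweeps that depends only on $\beta$.

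## 5. DIRECTIONS FOR FURTHER RESEARCH

The blocks in Theorem 4.6 are not defined by a node-arc matrix. Network structure may permit a larger speedup, and we do not know whether it does.

The joint dependence on $k$, $M$ and $\varepsilon$ also remains open. Results for accelerated methods suggest that $1/\varepsilon$ might be replaced by $1/\sqrt\varepsilon$, but our sweep starts from a feasible point and does not directly accommodate extrapolation.

Finally, the delays arising in communication routing become infinite at capacity and violate (2.3). A rate for such problems would need a different measure of accuracy, for example one that allows a small increase in the capacities.
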